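# SHAKE-AND-BAKE WITHOUT REJECTION: SHARP DIMENSION-FREE BOUNDS FOR THE EQUILIBRIUM MEASURE OF A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

If the acceptance test is deleted from the original shake-and-bake algorithm, the points it generates on the boundary of a polytope are asymptotically distributed like the charge on a conductor. We prove that on every convex body, in every dimension $d\ge3$, a boundary set with a fraction $p$ of the area carries a fraction of the charge between $cp/\log(e/p)$ and $C\sqrt{p\log(e/p)}$, where $c$ and $C$ are absolute constants. Neither order can be improved in a bound valid for all shapes and dimensions.

---

The shake-and-bake (SB) algorithms of Boender et al. (1991) sample the boundary of a polytope by following random chords. Each of them uses the facet normals to make the limit uniform. *Original SB* and *limping SB* draw a uniform direction and reject some hit points, while *running SB* changes the law of the direction. Later work has concentrated on running SB. Dieker and Vempala (2015) bounded its mixing time on bodies of bounded curvature, and Janković et al. (2026) added reflections to it.

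We ask how much bias these corrections remove. The uncorrected algorithm, which we call *blind SB*, draws a uniform direction and always moves to the other end of the chord. Its limit is the electrostatic equilibrium measure $\omega$, a classical fact that Mascagni and Simonov (2004) used to compute capacities. Charge accumulates at edges and corners, so one might expect $\omega$ to become singular to the uniform distribution $\sigma$ as the dimension grows or the body degenerates.

We show that this never happens. For every $d\ge 3$, every convex body in $\mathbb R^d$, and every Borel subset $A$ of its boundary,

$$\frac{\sigma(A)}{2400\log(e/\sigma(A))}\le\omega(A)\le C\sqrt{\sigma(A)\log(e/\sigma(A))}.$$

No roundness or smoothness is assumed. In the detection of necessary constraints, the problem that motivated SB, omitting the corrections therefore lowers the long-run hit frequency of a facet of relative area $p$ by a factor of at most $O(\log(e/p))$. Our results concern the limiting distribution, not the speed of convergence, and the constants are not optimized.

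The closest earlier result is the theorem of Dahlberg (1977), which compares harmonic measure and surface measure on a Lipschitz domain. Its constants depend on the dimension and on the Lipschitz character, and the latter degenerates for thin bodies. Jerison (1992, 1996) obtained finer estimates for convex bodies in a fixed dimension. We know of no earlier comparison that is uniform in both dimension and shape.

Section 1 describes the algorithm, states the main theorem and collects the tools. Section 2 determines the capacity of a convex body within a factor of 12. Sections 3 and 4 prove the lower and upper bounds, and Section 5 shows that both are sharp.

## 1. THE ALGORITHM AND ITS LIMITING DISTRIBUTION

### 1.1. Introduction

Let $K\subset\mathbb R^d$, $d\ge3$, be a convex body, that is, a compact convex set with interior points. We write $B$ for the unit ball, $B(z,h)=z+hB$ and $K_t=K+tB$. The area element is $da$, the outer unit normal is $n$, and $\sigma$ is area on $\partial K$ normalized to total mass one. The letters $c,C$ denote positive absolute constants that may change from line to line.

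Let $v(z)$ be the probability that Brownian motion started at $z$ never meets $K$. It vanishes on $K$, is harmonic outside $K$, and tends to 1 at infinity. The *equilibrium charge* is the measure $Q=\Delta v$ on $\partial K$. The *capacity* and the *equilibrium measure* are

$$\Gamma=\Gamma(K)=Q(\partial K)=\int|\nabla v|^2\,dz,\qquad \omega=Q/\Gamma .$$

### 1.2. Blind SB

Suppose that $K$ is a polytope.

*Step 0.* Choose $x^0$ in the relative interior of a facet, and set $k:=0$.

*Step 1.* Draw a unit vector uniformly among those that point from $x^k$ into $K$.

*Step 2.* Let $x^{k+1}$ be the other endpoint of the chord in that direction. Increase $k$ by one and go to *Step 1*.

The following proposition combines known facts.

**Proposition 1.** *The law of $x^k$ converges to $\omega$ in total variation, and each Borel set $A$ is almost surely visited with limiting frequency $\omega(A)$.*

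**Proof.** The transition density is
$$\rho(y\mid x)=\frac{2\,(y-x)\cdot n(y)}{C_d\,|x-y|^d},$$
where $C_d$ is the area of the unit sphere. It dominates the density of the moves of limping SB. The proof of Theorem 3 of Boender et al. (1991) bounds the fourfold iterate of that density from below by a positive constant. Hence blind SB is uniformly ergodic, and it suffices to show that $\omega$ is stationary.

By Dahlberg's theorem, $Q$ has a density $q$. Its Newtonian potential $1-v$ is constant on $K$, so the interior normal derivative of this potential vanishes. At a relative interior point $y$ of a facet, the jump relation for single layer potentials turns this into Robin's equation $q(y)=\int\rho(y\mid x)q(x)\,da(x)$. ∎

### 1.3. The Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, for every $d\ge3$, every convex body $K\subset\mathbb R^d$ and every Borel set $A\subset\partial K$ with $\sigma(A)=p$,*

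$$\frac{p}{2400\log(e/p)}\le\omega(A)\le C\sqrt{p\log(e/p)} .$$

Both bounds are read as zero when $p=0$.

**Corollary 1.** *Let $d\ge3$.*

a. *On any polytope, blind SB hits a facet of relative area $p$ with limiting frequency at least $p/(2400\log(e/p))$.*

b. *On any convex body, $\sigma\{d\sigma/d\omega>y\}\le e^{1-y/2400}$ for $y>0$, and $\int(d\omega/d\sigma)^r\,d\sigma\le C_r$ for $1\le r<2$, where $C_r$ depends only on $r$. In particular, both relative entropies between $\sigma$ and $\omega$ are bounded by an absolute constant.*

**Proof.** Part a follows from Proposition 1. For part b, apply the lower bound to $\{d\sigma/d\omega>y\}$. The upper bound, applied to $\{d\omega/d\sigma>y\}$, shows that this set has $\sigma$-measure at most $Cy^{-2}\log(e+y)$. ∎

### 1.4. Tools

**The Steiner polynomial.** For the facts from convex geometry we refer to Schneider (2014). Define $W_j=W_j(K)$ by
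$$\operatorname{vol}(K_t)=\sum_{j=0}^dW_j\,t^j/j!.$$
The $W_j$ are continuous and increasing under inclusion. By Kubota's formula, $W_j$ is proportional to the mean volume of the projections of $K$ onto subspaces of codimension $j$. The Alexandrov–Fenchel inequalities imply $W_j^2\ge W_{j-1}W_{j+1}$.

We write $V,S,M,N$ for $W_0,W_1,W_2,W_3$. Thus $V$ is the volume, $S$ the surface area and $M$ the total mean curvature. Put

$$t_0=\frac SM,\qquad t_1=\frac MN,\qquad \Lambda=1+\log\frac{t_1}{t_0}=1+\log\frac{M^2}{SN}.$$

Then $V/S\le t_0\le t_1$, so $\Lambda\ge1$. Also $W_j\le Mt_1^{2-j}$ for $j\ge2$, and consequently

$$\operatorname{vol}(K_\rho)\le3M\rho^2e^{\rho/t_1}\qquad(\rho\ge t_0).\tag{1}$$

The number $\Lambda$ is large for bodies that are thin in exactly two directions, such as a needle in $\mathbb R^3$.

**Reduction to smooth bodies.** Call $K$ *smooth* if its boundary is $C^\infty$ with positive curvature. Every convex body is a Hausdorff limit of smooth ones. Along such a sequence the $W_j$ converge and $\sigma$ converges weakly. The functions $v$ converge by comparison with dilates of the limit body, so $\Gamma$ converges and $\omega$ converges weakly.

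An inequality $\omega(A)\le\Phi(\sigma(A))$ for all Borel $A$, with $\Phi$ continuous and increasing, passes to weak limits: apply it to shrinking open neighborhoods of a compact set, and use regularity. The same holds for $\Phi(\sigma(A))\le\omega(A)$. **In the proofs of Sections 2–4 we therefore take $K$ smooth.**

**Level sets.** Let $L_s=\{v\le s\}$, so that $L_0=K$ and $L_s=\mathbb R^d$ for $s\ge1$. By Gabriel (1957) and Lewis (1977), $L_s$ is a smooth convex body for $0\le s<1$, and $q=|\nabla v|$ is positive on and outside $\partial K$. We put $w=1/q$, and write $V(s),S(s),M(s),N(s)$ for the coefficients of $L_s$.

On $\partial K$ we have $dQ=q\,da$. Moreover, $\int_{\partial L_s}q\,da=\Gamma$ and $\Gamma(L_s)=\Gamma/(1-s)$. The coarea formula and the Cauchy–Schwarz inequality give

$$V'(s)=\int_{\partial L_s}w\,da\ge S(s)^2/\Gamma.\tag{2}$$

For a smooth function $f$, let $m_f(s)=\int_{\partial L_s}fq\,da$. The divergence theorem gives

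$$m_f'(s)=\int_{\partial L_s}\partial_nf\,da,\qquad m_f''(s)=\int_{\partial L_s}w\,\Delta f\,da.\tag{3}$$

Let $\mathrm{II}\ge0$ be the second fundamental form of $\partial L_s$. Put $H=\operatorname{tr}\mathrm{II}$ and $G=H^2-\|\mathrm{II}\|^2\ge0$, where $\|\cdot\|$ is the Hilbert–Schmidt norm. Then $N(s)=\int_{\partial L_s}G\,da$. In the splitting $\mathbb Rn\oplus n^\perp$, harmonicity gives

$$\frac{\nabla^2v}{q}=\begin{pmatrix}-H&b^{T}\\ b&\mathrm{II}\end{pmatrix},\qquad\nabla\log q=(-H,b)\tag{4}$$

for some vector $b$.

**Brunn–Minkowski inequalities.** Both $\log\operatorname{vol}$ and $\log\Gamma$ are concave along $(1-\theta)K+\theta K'$. For capacity this is due to Borell (1983). By Hadamard's formula, a normal displacement $f$ of the boundary changes $\Gamma$ at the rate $\int fq^2da$ (see Jerison 1996). Let $h_K$ denote the support function. Differentiating at $\theta=0$, and approximating $K'$ by smooth bodies, we obtain for every convex body $K'$

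$$\int_{\partial K}(h_K-h_{K'})(n)\,da\le V\log\frac{V}{\operatorname{vol}(K')},\tag{5}$$

$$\int_{\partial K}(h_K-h_{K'})(n)\,q^2\,da\le\Gamma\log\frac{\Gamma}{\Gamma(K')}.\tag{6}$$

## 2. THE CAPACITY OF A CONVEX BODY

The upper estimate below is the parallel surface bound of Pólya and Szegő (1951). The lower estimate follows their level set method, with the Alexandrov–Fenchel inequalities in place of the isoperimetric inequality.

**Theorem 2.** *Every convex body in $\mathbb R^d$, $d\ge3$, satisfies*
$$\frac{M}{4\Lambda}\le\Gamma\le\frac{3M}{\Lambda}.$$

**Proof.** For $t\le t_1$ the area of $\partial K_t$ is at most $S+2Mt$. Dirichlet's principle, applied to functions of the distance to $K$, gives

$$\frac1\Gamma\ge\int_0^{t_1}\frac{dt}{S+2Mt}=\frac{\log(1+2t_1/t_0)}{2M}\ge\frac{\Lambda}{3M}.$$

For the other direction, monotonicity and log-concavity of the $W_j$ give $S(s)^2\ge\psi(V(s))$, where
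$$\psi(x)=\max\{S^2,\ Mx,\ N^{2/3}x^{4/3}\}.$$
By (2), $1\le\Gamma\int_0^\infty dx/\psi(x)$. Splitting the integral at $S^2/M$ and $M^3/N^2$ bounds it by
$$\frac{1+2\log(t_1/t_0)+3}{M}\le\frac{4\Lambda}{M}.\qquad∎$$

We next control the growth of the level sets. The log-convexity used in the proof is familiar for level curves in the plane (Laurence 1989).

**Lemma 1.** *For $0\le s\le1/2$ we have $M(s)\le300M$ and $S(s)\le e^{24\Lambda s}S$.*

**Proof.** Write $M(s)=\mu M$. Then $\Lambda(L_s)\le\Lambda+2\log\mu$ and $\Gamma(L_s)\le2\Gamma$. Theorem 2, applied to $L_s$ and to $K$, gives $\mu\le24(1+2\log\mu)$. Hence $\mu\le300$, and

$$S(1/2)\le(300M)^2/N=300^2e^{\Lambda-1}S\le e^{12\Lambda}S.$$

It remains to show that $\log S(s)$ is convex. By (4),

$$\Delta\log q=\frac{\|\nabla^2v\|^2}{q^2}-2|\nabla\log q|^2=-G\le0.$$

Thus $\Delta w\ge w|\nabla\log w|^2\ge wH^2$. Since $S(s)=m_w(s)$, formula (3) gives $S'(s)=\int wH\,da$ and
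$$S''(s)\ge\int w^2H^2\,da\ge S'(s)^2/S(s).\qquad∎$$

## 3. THE LOWER BOUND

A small charge density at a point forces a large ball into a level set. The Brunn–Minkowski inequality shows that there is little room for such balls.

**Lemma 2.** *If $x\in\partial K$, $0<s<1$ and $0<h\le sw(x)/2$, then $B(x+hn(x),h)\subset L_s$.*

**Proof.** Let $J$ be a supporting half-space containing $L_s$. We show that it contains the ball. Let $\Omega$ be the part of $J$ that lies beyond the tangent plane of $K$ at $x$. The function $v$ is bounded, nonnegative and harmonic in $\Omega$, and $v\ge s$ on $\partial J$.

Suppose that $\Omega$ is a wedge of opening $\alpha$ whose edge is at distance $\rho$ from $x$. By the maximum principle $v\ge s\theta/\alpha$, where $\theta$ is the angle about the edge, measured from the tangent plane. Hence $q(x)\ge s/(\alpha\rho)$. The ball inscribed in $\Omega$ and tangent at $x$ therefore has radius
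$$\rho\tan(\alpha/2)\ge\rho\alpha/2\ge h.$$

If $\Omega$ is a slab, comparison with a linear function shows that its width is at least $sw(x)\ge2h$. If $\Omega$ is a half-space, there is nothing to prove. ∎

**Proof of the lower bound in Theorem 1.** Take $s=1/(24\Lambda)$ and $r=V(s)/S(s)$. By Lemma 1, $S(s)\le eS$, so $r\le S(s)/M(s)\le et_0$. Let $L^t=\{z:B(z,t)\subset L_s\}$. Inequality (5), applied to $L_s$ and $L^t$, gives
$$\operatorname{vol}(L^t)\le V(s)e^{-t/r}.$$

For $\lambda>0$ put
$$A_\lambda=\{x\in\partial K:w(x)\ge\lambda S/\Gamma\},\qquad h=\frac{s\lambda S}{2\Gamma}.$$
Theorem 2 gives $h\ge\lambda t_0/144$, so $h/r\ge\lambda/400$.

Suppose that $h>r$. By Lemma 2, the normal segments $x+[h,h+r]\,n(x)$, $x\in A_\lambda$, lie in $L^{h-r}$. The exterior normal map is injective with Jacobian at least one, so these segments fill a volume of at least $rS\sigma(A_\lambda)$. Therefore $S\sigma(A_\lambda)\le S(s)e^{1-h/r}$. This inequality is trivial when $h\le r$. In both cases

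$$\sigma(A_\lambda)\le e^{2-\lambda/400}.$$

Outside $A_\lambda$ we have $d\omega/d\sigma\ge1/\lambda$, so $\omega(A)\ge(p-e^{2-\lambda/400})/\lambda$. The choice $\lambda=400(2+\log(2/p))\le1200\log(e/p)$ finishes the proof. ∎

## 4. THE UPPER BOUND

We first prove a bound that depends on $\Lambda$. We then remove this dependence by comparing $K$ with a body in $\mathbb R^{d+3}$.

### 4.1. A Bound in Terms of $\Lambda$

**Theorem 3.** *For every convex body in $\mathbb R^d$, $d\ge3$, and every Borel set $A\subset\partial K$,*
$$\omega(A)\le C\sqrt{\Lambda\,\sigma(A)}.$$

Four lemmas prepare the proof. For a linear subspace $F$, we write $P_F$ for the orthogonal projection onto $F$, and $\xi_F=P_F\xi$. The volume of a projection of $K$, in its own dimension, is denoted by $|\cdot|$.

**Lemma 3.** *If $K'\subset K$ are any convex bodies with $\operatorname{vol}(K')\ge V/2$, then $W_j(K')\ge W_j(K)/80$ for $j=1,2,3$, and $\Gamma(K')\ge c\Gamma$.*

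**Proof.** Let $P$ and $P'$ be the projections of $K$ and $K'$ onto a subspace of dimension $m=d-j$. The case $m=0$ is trivial. Let $f(y)^j$ be the volume of the fiber of $K$ over $y\in P$. By the Brunn–Minkowski inequality, $f$ is concave.

The inequality of Berwald (1947) says that for such $f$ the quantity $\big[\binom{m+k}{k}|P|^{-1}\int_Pf^k\big]^{1/k}$ is nonincreasing in $k$. Hence

$$\int_Pf^{2j}\le\frac{\binom{m+j}{j}^2}{\binom{m+2j}{2j}}\,\frac{V^2}{|P|}\le\binom{2j}{j}\frac{V^2}{|P|}\le\frac{20V^2}{|P|}.$$

It follows that $V/2\le\int_{P'}f^j\le V(20|P'|/|P|)^{1/2}$, so $|P'|\ge|P|/80$. Kubota's formula gives the first claim. Then $\Lambda(K')\le\Lambda+2\log80$, and Theorem 2 gives the second. ∎

The next two lemmas use the norm
$$\beta(\xi)=\frac1{2V}\int_{\partial K}|\xi\cdot n|\,da=\frac{|\xi|\,|P_{\xi^\perp}K|}{V}.$$

**Lemma 4.** *For every subspace $F$,*
$$\int_{\partial K}|n_F|\,q^2\,da\le\frac{C\Gamma}{V}\int_{\partial K}|n_F|\,da.$$

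**Proof.** For $\xi\ne0$ let $r=1/(2\beta(\xi))$ and $K'=K\cap(K-r\xi)$. Each chord parallel to $\xi$ loses a length of at most $r|\xi|$, so $\operatorname{vol}(K')\ge V/2$. Also $(h_K-h_{K'})(n)\ge r(\xi\cdot n)_+$. Applying (6) and Lemma 3 for $\xi$ and for $-\xi$ gives
$$\int_{\partial K}|\xi\cdot n|\,q^2\,da\le C\Gamma\beta(\xi).$$
Now average over a standard Gaussian vector $\xi$ in $F$. ∎

The following lemma says that at most one direction can make $S/V$ much larger than $1/t_0$. The chord estimate in its proof adapts the argument behind the reverse projection inequality of Zhang (1991).

**Lemma 5.** *There is a subspace $F$ of dimension $d-1$ with $\int_{\partial K}|n_F|\,da\le16V/t_0$.*

**Proof.** For a unit vector $\theta$, the function $r\mapsto\operatorname{vol}(K\cap(K-r\theta))/V$ is log-concave, equals 1 at zero, and has right derivative $-\beta(\theta)$ there. It is therefore at most $e^{-r\beta(\theta)}$ for $r\ge0$. If $\ell(z,\theta)$ is the distance from $z\in K$ to $\partial K$ in direction $\theta$, this gives
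$$\int_K\ell(z,\theta)^2\,dz\le2V/\beta(\theta)^2.$$

Let $E$ be a two-dimensional subspace, and let $f(y)$ be the area of $K\cap(y+E)$ for $y\in E^\perp$. Computing this area in polar coordinates about each point $z$ of the section, we find

$$\int f^2\,dy=\frac12\int_K\int_{E\cap\partial B}\ell(z,\theta)^2\,d\theta\,dz\le2V\operatorname{area}(E\cap\{\beta\le1\}).$$

Since $\int f\,dy=V$, the Cauchy–Schwarz inequality yields

$$V\le2\,|P_{E^\perp}K|\operatorname{area}(E\cap\{\beta\le1\}).\tag{7}$$

For a unit vector $u$, let $P=P_{u^\perp}K$ and let $|\partial P|$ be the area of its relative boundary. Cauchy's formula for $K_t$ shows that the means over $u$ of $|P|$ and $|\partial P|$ are in the ratio $S:M$. Fix $u$ with $|\partial P|/|P|\le1/t_0$.

By the Hahn–Banach theorem there is a subspace $F$ of dimension $d-1$ such that $\beta(\xi+\mu u)\ge|\mu|\beta(u)$ for all $\xi\in F$ and $\mu\in\mathbb R$. The triangle inequality then gives $\beta(\xi)\le2\beta(\xi+\mu u)$.

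For $0\ne\xi\in F$ let $E$ be spanned by $u$ and $\xi$. The set $E\cap\{\beta\le1\}$ lies in the parallelogram
$$\{\mu u+\mu'\xi:\ |\mu|\le1/\beta(u),\ |\mu'|\le2/\beta(\xi)\},$$
whose area is $8|\xi_{u^\perp}|/(\beta(u)\beta(\xi))$. Since $V\beta(u)=|P|$, inequality (7) gives

$$\beta(\xi)\le\frac{16\,|\xi_{u^\perp}|\,|P_{E^\perp}K|}{|P|}=\frac8{|P|}\int_{\partial P}|\xi\cdot\nu|,$$

where $\nu$ is the unit normal of $\partial P$ in $u^\perp$. Averaging over a standard Gaussian $\xi\in F$ gives
$$\frac1{2V}\int_{\partial K}|n_F|\,da\le\frac{8|\partial P|}{|P|}\le\frac8{t_0}.\qquad∎$$

Lemmas 4 and 5 control all components of $\nabla v$ but one. Recovering the last one from $\Delta v=0$ alone would cost a factor depending on $d$. Convexity of the level sets avoids this.

**Lemma 6.** *If $\dim F=d-1$, then outside $K$,*
$$\|\nabla^2v\|^2\le52\,\|P_F\nabla^2v\|^2+8q^2G.$$

**Proof.** Let $\nu$ be a unit normal of $F$. Write $\nabla^2v/q=\mu\nu\nu^T+R$ with $\nu^TR\nu=0$. Then $\|R\|^2\le2\|P_F\nabla^2v\|^2/q^2$.

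Since $\|\mathrm{II}\|\le H$, the two diagonal blocks of (4) give
$$|\mu|(\nu\cdot n)^2\le H+\|R\|,\qquad|\mu|\,|\nu_{n^\perp}|^2\le H+\|R\|.$$
Adding them, we obtain $\|\nabla^2v\|/q\le|\mu|+\|R\|\le2H+3\|R\|$.

We claim that $\|\mathrm{II}\|\le\|R\|$. If $\mu\ge0$, then $\|\mathrm{II}\|\le H\le-n^TRn\le\|R\|$. If $\mu<0$, then $0\le\mathrm{II}\le R$ as quadratic forms on $n^\perp$, and the claim follows again. Thus $H^2\le G+\|R\|^2$, and
$$\|\nabla^2v\|^2/q^2\le8H^2+18\|R\|^2\le8G+26\|R\|^2.\qquad∎$$

The next argument is modeled on weak-type inequalities for conjugate and differentially subordinate harmonic functions (Burkholder 1989).

**Proof of Theorem 3.** Fix $\lambda>0$ and take $F$ from Lemma 5. We first prove

$$\int_{\{0<v\le1/2,\ q\le\lambda\}}v\,\|\nabla^2v\|^2\,dz\le\frac{C\lambda\Gamma}{t_0}.\tag{8}$$

The function $\varphi(\xi)=\sqrt{\lambda^2+|\xi_F|^2}-\lambda$ is convex and at most $|\xi_F|$. Its Hessian is at least $P_F/(3\lambda)$ when $|\xi|\le\lambda$. Since $\nabla v$ is harmonic, $f=\varphi(\nabla v)$ is subharmonic, and $\Delta f\ge\|P_F\nabla^2v\|^2/(3\lambda)$ where $q\le\lambda$.

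By (3), $m_f$ is convex. It is nonnegative and tends to zero as $s\to1$, so it is nonincreasing. Integration by parts gives $\int_0^1s\,m_f''(s)\,ds\le m_f(0)$. The coarea formula and Lemmas 4 and 5 now yield

$$\int_{\{v>0,\ q\le\lambda\}}v\,\|P_F\nabla^2v\|^2\,dz\le3\lambda\int_{\partial K}|n_F|\,q^2\,da\le\frac{C\lambda\Gamma}{t_0}.$$

For the other term in Lemma 6, recall that $S(s)\ge S$ and $S(s)\ge\sqrt{MV(s)}$. By (2), $V'(s)\ge S\sqrt{MV(s)}/\Gamma$. Integrating, we get
$$S(s)\ge\sqrt{MV(s)}\ge\frac{sSM}{2\Gamma}.$$
For $s\le1/2$, Lemma 1 therefore gives $sN(s)\le sM(s)^2/S(s)\le C\Gamma/t_0$. Hence

$$\int_{\{0<v\le1/2,\ q\le\lambda\}}v\,q^2G\,dz\le\lambda\int_0^{1/2}sN(s)\,ds\le\frac{C\lambda\Gamma}{t_0}.$$

This proves (8).

Now fix a smooth $\eta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals 1 on $[1,\infty)$. Put $g=\eta(q/\lambda)$. The Hessian of $\xi\mapsto\eta(|\xi|/\lambda)$ has operator norm at most $C/\lambda^2$, so
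$$|\Delta g|\le C\lambda^{-2}\|\nabla^2v\|^2\,\mathbf 1_{\{q\le\lambda\}}.$$

Fix also a smooth $\chi$ with $0\le\chi(s)\le s$ that equals $s$ on $[0,1/4]$ and vanishes on $[1/2,1]$. Integration by parts, (3) and (8) give

$$Q\{q\ge\lambda\}\le m_g(0)=\int\chi\,m_g''\,ds-\int\chi''m_g\,ds\le\frac{C\Gamma}{\lambda t_0}+C\int_{1/4}^{1/2}m_g\,ds.$$

Lemma 4, applied to $L_s$ with the subspace $\mathbb R^d$, shows that
$$m_g(s)\le\frac2\lambda\int_{\partial L_s}q^2\,da\le\frac{C\Gamma}{\lambda}\,\frac{S(s)}{V(s)}.$$
Using (2) twice and then Theorem 2, we have

$$\int_{1/4}^{1/2}\frac{S(s)^2}{V(s)^2}\,ds\le\frac{\Gamma}{V(1/4)}\le\frac{4\Gamma^2}{S^2}\le\frac{36}{t_0^2}.$$

We conclude that $Q\{q\ge\lambda\}\le C\Gamma/(\lambda t_0)$. Therefore
$$Q(A)\le\lambda S\sigma(A)+\frac{C\Gamma}{\lambda t_0}\qquad\text{for all }\lambda>0.$$
Minimizing over $\lambda$ gives $Q(A)\le C\sqrt{M\Gamma\sigma(A)}$. Since $M\le4\Lambda\Gamma$, the theorem follows. ∎

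### 4.2. The Potential Near the Body

We now show that $v$ is $O(1/\Lambda)$ on most of $K_{t_0}$, with an exponential tail. Throughout, Brownian motion has generator $\Delta$.

**Lemma 7.** *Let $D\subset L_s$ be a convex body, let $h>0$, and let $\delta\ge7h^2\Gamma/\operatorname{vol}(D)$. Then the convex set*
$$D'=\{z\in D:B(z,h)\subset L_{s+\delta}\}$$
*has at least half the volume of $D$.*

**Proof.** We may assume $s+\delta<1$. The function $f=(v-s)_+$ is bounded and vanishes on $D$, and $\Delta f$ is a positive measure of mass $\Gamma$. For a standard Gaussian vector $Z$,

$$\int_D\mathbb Ef(z+hZ)\,dz=\int_0^{h^2/2}\!\!\int_De^{t\Delta}(\Delta f)\,dz\,dt\le\frac{h^2\Gamma}2.$$

If $z\in D\setminus D'$, some half-space within distance $h$ of $z$ misses $L_{s+\delta}$. On this half-space $f\ge\delta$, so
$$\mathbb Ef(z+hZ)\ge\delta\Pr\{Z_1\ge1\}\ge\delta/7.$$
Hence $\operatorname{vol}(D\setminus D')\le7h^2\Gamma/(2\delta)\le\operatorname{vol}(D)/2$. ∎

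**Lemma 8.** *There is an absolute constant $c_0>0$ such that, for $0\le s<1$ and $\rho\ge t_0$,*
$$\operatorname{vol}(K_\rho\setminus L_s)\le C\,\frac{\rho}{t_0}\,e^{-c_0\Lambda s}\operatorname{vol}(K_\rho).$$

**Proof.** Put $\gamma=1/640$ and $\delta=28\Gamma/(\gamma M)$, so that $\delta\le C/\Lambda$. For $j\ge0$ let
$$r_j=2^jt_0,\qquad s_j=(j+1)\delta,\qquad D_j=L_{s_j}\cap K_{r_j}.$$
We show by induction that $\operatorname{vol}(D_j)\ge\gamma Mr_j^2$.

By Markov's inequality, $w\ge S/(2\Gamma)$ on at least half of the area of $\partial K$. By Lemma 2, $L_{s_0}$ contains the outer normal segments of length $t_0$ at these points. Hence $\operatorname{vol}(D_0)\ge St_0/2=Mt_0^2/2$.

Given the bound for $j$, apply Lemma 7 with $h=2r_j$. It provides a convex set $D_j'\subset D_j$ with
$$\operatorname{vol}(D_j')\ge\tfrac12\operatorname{vol}(D_j),\qquad D_j'+2r_jB\subset L_{s_{j+1}}.$$
Since $D_j\supset K$, Lemma 3 gives $W_2(D_j')\ge M/80$. The set $D_{j+1}$ contains $D_j'+r_jB$, so its volume is at least $Mr_j^2/160=\gamma Mr_{j+1}^2$. This completes the induction.

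Call $j$ *admissible* if $s_{j+1}\le s$ and $r_j\le\gamma t_1/4$. If $j=0$ is not admissible, then $\Lambda s\le C$ and the lemma is trivial. Otherwise take the largest admissible $j$ and put $t=r_j$. Either $(j+3)\delta>s$ or $t>\gamma t_0e^{\Lambda-1}/8$. In both cases
$$t\ge ct_0e^{c_0\Lambda s}$$
for a suitable absolute $c_0$. It therefore suffices to prove

$$\operatorname{vol}(K_\rho\setminus L_s)\le C(\rho/t)\operatorname{vol}(K_\rho),\tag{9}$$

and we may assume $\rho\le t$.

Let $K'=\{x\in K:B(x,t)\subset L_s\}$. If $z\in D_j'$ and $x$ is its nearest point in $K$, then $|z-x|\le t$ and $B(x,t)\subset B(z,2t)\subset L_s$. Hence $K'+tB\supset D_j'$, and
$$\operatorname{vol}(K'+tB)\ge\gamma Mt^2/2.$$

In the Steiner polynomial of $K'\subset K$, the terms of degree at least three contribute at most $Mt^3/t_1\le\gamma Mt^2/4$. The terms of degree at most two thus contribute at least $\gamma Mt^2/4$. Evaluating them at $\rho\le t$ and using (1), we get
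$$\operatorname{vol}(K'+\rho B)\ge\frac\gamma4M\rho^2\ge\frac\gamma{36}\operatorname{vol}(K_\rho).$$

With $\theta=\rho/t$, consider the set
$$(1-\theta)K+\theta(K'+tB)=(1-\theta)K_\rho+\theta(K'+\rho B).$$
The left side shows that it lies in $L_s$. The right side shows that it lies in $K_\rho$ and, by the Brunn–Minkowski inequality, has volume at least $(\gamma/36)^\theta\operatorname{vol}(K_\rho)$. Since $1-(\gamma/36)^\theta\le C\theta$, this proves (9). ∎

### 4.3. Removing $\Lambda$

**Proof of the upper bound in Theorem 1.** We may assume $p>0$. Put $y=\log(e/p)\ge1$. If $y\ge\Lambda-1$, then $\Lambda\le2y$ and Theorem 3 gives the result. Suppose that $y<\Lambda-1$, and set
$$r=e^yt_0\in[t_0,t_1],\qquad T=r^2,\qquad s_*=\frac{2y}{c_0\Lambda}.$$

Let $\tau$ be the time at which Brownian motion hits $K$, and let $k_t(x,z)$ be the Dirichlet heat kernel of the exterior. For a start at $z$, the joint density of $\tau$ and the hitting point is $\partial_{n(x)}k_t(x,z)$. Since $v(x)=\int k_t(x,z)v(z)\,dz$, we have on $\partial K$
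$$q(x)=\int\partial_{n(x)}k_t(x,z)\,v(z)\,dz.$$

Insert $v\le s_*+(v-s_*)_+$, integrate over $x\in A$, and average over $t\in[T,2T]$. Let $U(z)=\Pr_z\{\tau>T\}$. Since survival probabilities decrease with time, we obtain

$$Q(A)\le s_*\int_A\partial_nU\,da+\frac1T\int(v(z)-s_*)_+\Pr\nolimits_z\{\tau\le2T\}\,dz.\tag{10}$$

*The second term.* Comparison with a half-space gives
$$\Pr\nolimits_z\{\tau\le2T\}\le\exp\big(-\operatorname{dist}(z,K)^2/(8r^2)\big).$$
The term vanishes if $s_*\ge1$. Otherwise, by Lemma 8, (1) and Theorem 2, it is at most

$$\frac1{r^2}\int_{s_*}^1\sum_{i\ge0}e^{-i^2/8}\operatorname{vol}(K_{(i+1)r}\setminus L_s)\,ds\le\frac{CMr}{t_0\Lambda}\,e^{-c_0\Lambda s_*}\le C\Gamma e^{-y}\le C\Gamma p.$$

*The first term.* Let $\hat K=K\times rB^3\subset\mathbb R^{d+3}$, where $B^3$ is the unit ball of $\mathbb R^3$. We mark quantities belonging to $\hat K$ with a hat.

Start a Brownian motion at $(z,\zeta)$ with $\zeta\in rB^3$. With probability at least $c$, its last three coordinates lie outside $2rB^3$ at time $T$ and never return to $rB^3$ afterward. If, independently, the first $d$ coordinates avoid $K$ up to time $T$, the motion never meets $\hat K$. Hence $U(z)\le C\hat v(z,\zeta)$.

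Both sides vanish for $z\in\partial K$, and $\partial\hat K$ is smooth along $\partial K\times\operatorname{int}(rB^3)$. Comparing normal derivatives there gives

$$\int_A\partial_nU\,da\le Cr^{-3}\,\hat Q(A\times rB^3).\tag{11}$$

The number $W_j$ is $j!\operatorname{vol}_j(B^j)$ times the intrinsic volume of order $d-j$. The intrinsic volumes of a product are the convolution of those of its factors. Thus, for $j\le3$,
$$\hat W_j\asymp\sum_{i\le j}W_i\,r^{3-j+i},$$
where $\asymp$ means equality up to absolute factors. Since $V/S\le t_0\le r\le t_1$, it follows that
$$\hat S\asymp r^3S,\qquad\hat M\asymp r^3M,\qquad\hat N\asymp r^2M.$$
Hence $\hat M^2/(\hat S\hat N)\asymp e^y$, and $\hat\Lambda\ge\max\{1,y-C\}\ge cy$.

The relative area of $A\times rB^3$ in $\partial\hat K$ is at most $p$. Theorems 2 and 3 hold for all convex bodies, so they apply to $\hat K$ and give
$$\hat Q(A\times rB^3)\le C\,\frac{\hat M}{\hat\Lambda}\sqrt{\hat\Lambda p}\le Cr^3M\sqrt{p/y}.$$

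By (11), the first term of (10) is at most
$$C\,\frac{y}{\Lambda}\,M\sqrt{p/y}\le C\Gamma\sqrt{py}.$$
Adding the two terms gives $\omega(A)\le C\sqrt{py}$. ∎

## 5. EXTREMAL EXAMPLES

Both bounds of Theorem 1 are attained, up to absolute factors, by polytopes.

**Theorem 4.**

a. *There are arbitrarily small $p>0$ for which some simplex, of dimension depending on $p$, has a boundary set $A$ with $\sigma(A)=p$ and $\omega(A)\le13p/\log(e/p)$.*

b. *There are arbitrarily small $p>0$ for which some triangular prism in $\mathbb R^3$ has a boundary set $A$ with $\sigma(A)=p$ and $\omega(A)\ge c\sqrt{p\log(e/p)}$.*

**Proof.** a. Fix $0<\alpha<1$, let $m=d-2$, and put
$$K=\{z\ge0:(z_1+z_2)/\delta+z_3+\dots+z_d\le1\},$$
$$K'=K\cap\{z_3+\dots+z_d\le\alpha^{1/m}\},\qquad A=K'\cap\partial K.$$

As $\delta\to0$, the bodies $K'$ and $K$ collapse to $m$-dimensional simplices whose volumes have ratio $\alpha$. Thus $W_2(K')/W_2(K)\to\alpha$. For both bodies, $W_2$ and $W_3$ have positive limits and $W_1$ is of order $\delta$, so $\Lambda\sim\log(1/\delta)$.

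The restriction of $Q$ to $A$ is carried by $K'$ and has potential at most one, so $Q(A)\le\Gamma(K')$. Theorem 2 now gives
$$\limsup_{\delta\to0}\omega(A)\le12\alpha.$$

The triangular fiber over a point with $z_3+\dots+z_d=t$ has perimeter proportional to $\delta(1-t)$. The facets $z_i=0$, $i\ge3$, have area $O(\delta^2)$. Hence

$$\lim_{\delta\to0}\sigma(A)=\frac{\int_0^{\alpha^{1/m}}(1-t)t^{m-1}dt}{\int_0^1(1-t)t^{m-1}dt}=\alpha\big(1+m(1-\alpha^{1/m})\big).$$

As $m\to\infty$, this tends to $p_0=\alpha\log(e/\alpha)$. Since $\alpha\le p_0/\log(e/p_0)$, the claim follows by taking $m$ large and then $\delta$ small.

b. Consider first the flat triangle
$$D=\{(x,y,0):0\le y\le1,\ |x|\le\delta y\},$$
where $1/\delta$ is a large integer. Here $\sigma$ denotes normalized area on $D$.

An ellipsoid with longest axis $\ell$ and second axis of order $\delta$ has capacity asymptotic to $2\pi\ell/\log(1/\delta)$, by the classical formula (Pólya and Szegő 1951). Comparison with inscribed ellipses and circumscribed ellipsoids gives the same asymptotics for the part of $D$ over a fixed $y$-interval $I$ of length $\ell$. As in part a, $\limsup_{\delta\to0}\omega\{y\in I\}\le\ell$. Applying this also to the complementary intervals shows that $\omega\{y\in I\}\to\ell$.

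Fix $\varepsilon=2^{-k}$ with $k$ large, and let $b$ range over the powers of two in $[\varepsilon,1/4]$. Take $\delta$ so small that $\omega\{b\le y\le2b\}\ge b/2$ for all these $b$. Cut the part of $D$ over $[b,2b]$ into cells of length $\rho=\delta b$. For a cell with center $z$, let $\mu=v(z+(0,0,\rho))$.

Harnack's inequality in the upper half-space, symmetry, and convexity of the level sets give $v\le C\mu$ on $B(z,10\rho)$. Testing $Q=\Delta v$ against a cutoff function shows that the cell has charge at most $C\mu\rho$.

Let $z'$ be the midpoint of a slanted side of the cell. In $B(z',\rho/2)$ the triangle is a half-disc. Let $\zeta$ be a complex coordinate normal to that side, negative on the half-disc. The boundary Harnack principle for slit domains (see De Silva and Savin 2020) says that two positive harmonic functions in the slit ball, even in the third coordinate and vanishing on the half-disc, have a ratio that varies by a bounded factor in the concentric ball of half the radius. Therefore
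$$v\ge c\mu\operatorname{Re}\sqrt{\zeta/\rho}\qquad\text{on }B(z',\rho/4).$$
In this ball the charge density at distance $h$ from the side is thus at least $c\mu/\sqrt{\rho h}$.

Let $A$ consist, in each cell, of the points within $\rho(\varepsilon/b)^2/8$ of that side. Then $A$ carries charge at least $c\mu\rho\varepsilon/b$ in the cell, which is a fraction at least $c\varepsilon/b$ of the cell's charge. Each value of $b$ therefore contributes at least $c\varepsilon$ to $\omega(A)$, and an amount of order $\varepsilon^2$ to $\sigma(A)$. Summing over $b$, we find
$$\omega(A)\ge ck\varepsilon,\qquad\sigma(A)\asymp k\varepsilon^2.$$
Since $\log(e/\sigma(A))\asymp k$, this is the required inequality for $D$.

Finally, thicken $D$ to a prism. As the thickness tends to zero, both measures converge weakly to those of $D$. For a sufficiently thin prism, the boundary points in a small open neighborhood of $A$ have equilibrium measure at least $\omega(A)/2$ and relative area at most $2\sigma(A)$. ∎
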